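# Pessimistic Bilevel Optimization Without Slater Points: A Sharp Exponent for Generic Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiesemann, Tsoukalas, Kleniati, and Rustem approximate the pessimistic bilevel problem by restrictions with compact feasible regions. These converge if the follower's feasible set is independent of the leader and a Slater-type condition holds. We let the follower's tolerance depend on the violation of the leader's constraint. For continuous data on compact sets, this removes the need for independence. Our main result also removes the Slater condition for an open and dense set of smooth, inequality constrained followers on a compact semialgebraic set, simultaneously for all leader constraints that are Lipschitz in the follower's decision. It suffices to raise the violation to the power $2\lfloor n/2\rfloor+2$, where $n$ is the number of leader variables, and no smaller power works in general. In this setting the approximations are eventually exact whenever the optimum is attained, and the problem is equivalent to an ordinary semi-infinite program. We also characterize the $\sigma$-compact classes of independent data that admit a Borel measurable convergent approximation, and we analyze a discretization algorithm.

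**Key words.** global optimization, pessimistic bilevel problem, error bound, genericity

**AMS subject classifications.** 90C26, 90C31, 90C34

## 1. Introduction.

This paper concerns the pessimistic bilevel problem

$$
(\mathcal{PB})\qquad
\begin{array}{ll}
\underset{x\in X}{\text{minimize}} & f(x)\\
\text{subject to} & g(x,y)\le 0\quad \forall y\in\mathcal Y(x)=\underset{z}{\arg\min}\,\{h(x,z):z\in Y(x)\},
\end{array}
$$

where $X\subseteq\mathbb R^n$, $Y\subseteq\mathbb R^m$, and

$$
Y(x)=\{y\in Y: c_i(x,y)\le 0,\ i=1,\dots,q\}.
$$

A leader commits to $x$, a follower answers with some $y\in\mathcal Y(x)$, and the leader's constraint has to hold for every such answer. The constraint is vacuous if $Y(x)$ is empty. The problem is *independent* if $q=0$.

We write $F$ for the feasible region and $v=\inf_F f$ for the optimal value, with $\inf\emptyset=+\infty$. Since $F$ need not be closed, one also considers the problem $\mathrm{cl}(\mathcal{PB})$ of minimizing $f$ over the closure of $F$. A decision $x$ is a *Slater point* if $g(x,y)<0$ for all $y\in\mathcal Y(x)$.

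For independent problems, Wiesemann, Tsoukalas, Kleniati, and Rustem [25] impose the leader's constraint on all $y$ with $h(x,y)<\min_Y h(x,\cdot)+\epsilon$. The resulting problem $\mathcal{IPB}(\epsilon)$ has a compact feasible region inside $F$. Its value tends to $v$ if some optimal solution of $\mathrm{cl}(\mathcal{PB})$ is a limit of Slater points [25, Theorem 3.5 and Remark 3.6]. They solve $\mathcal{IPB}(\epsilon)$ by discretization, and they ask how the approach can be extended to dependent problems. The Slater condition, too, excludes some natural models.

*Example 1.1.* A leader wants to keep the follower inactive at the lowest cost:

$$
X=Y=[0,1],\qquad f(x)=x,\qquad g(x,y)=y,\qquad h(x,y)=xy.
$$

Here $F=(0,1]$ and $v=0$. Every set of $\epsilon$-optimal answers is nonempty and open in $Y$, so it contains a positive $y$. Hence $\mathcal{IPB}(\epsilon)$ is infeasible for all $\epsilon>0$. This remains true for every continuous $h$, so perturbing the follower does not help.

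The example also shows that [25, Theorem 3.5] must be read in the form quoted above. Its literal hypothesis is that the optimal solution of $\mathrm{cl}(\mathcal{PB})$ is not a local minimizer with value zero of $x\mapsto\max_{\mathcal Y(x)}g(x,\cdot)$, and this holds at $x=0$.

The constraint of $\mathcal{IPB}(\epsilon)$ can be written as

$$
\epsilon\,\theta(g(x,y))\le h(x,y)-\min_{z\in Y}h(x,z)\qquad\forall y\in Y, \tag{1.1}
$$

where $\theta$ is the indicator function of $(0,\infty)$. Thus even the slightest violation must cost the follower $\epsilon$. We replace the indicator with a continuous function. In Example 1.1, the choice $\theta(t)=t^2$ on $[0,1]$ turns (1.1) into $x\ge\epsilon$, which restores convergence. Our main question is how fast $\theta$ has to vanish.

Most convergence results for pessimistic problems concern the model $\min_x\max_{y\in\mathcal Y(x)}f(x,y)$, whose epigraph formulation always has Slater points. Regularizations of this model go back to Molodtsov [20] and to Loridan and Morgan [17]. Later developments include [1, 6, 15, 16, 26], and Stein and Zemkoho [23] give a single-level reformulation under convexity and a constraint qualification.

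Less is known if the leader's constraints involve $y$. The linear case is treated in [10], and a fixed follower tolerance is studied in [2]. Parra and Salas [21, Proposition 6.2] prove convergence of a penalty method if the worst-case constraint function is lower semicontinuous. This assumption forces $F$ to be closed, and the penalized solutions need not be feasible. They also show that the usual $\epsilon$-approximation of a dependent problem may have no optimal solution [21, Example 4.4]. Bolte et al. [5] demonstrate how irregular bilevel problems with smooth or polynomial data can be.

The choice of $\theta$ is governed by the growth of the follower's problem around its solutions. For a single semialgebraic program, quadratic growth is generic [8]. A leader, however, controls a whole family of programs and can select a degenerate member. The generic degeneracies are classified for one parameter [11, 12], and unconstrained minima are classified in low codimension [24]. In the worst case, the order of growth is exponential in $m$ even for polynomials of fixed degree [14]. We are not aware of an earlier determination of the generic order for arbitrary $n$, $m$, and $q$.

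Our contributions are the following.

1. We prove that an open and dense set of smooth followers on a compact semialgebraic set $Y$ satisfies an error bound of order $N=2\lfloor n/2\rfloor+2$ at *every* leader decision. This order does not depend on $m$ or $q$, and it is optimal.
2. We construct restrictions of $\mathcal{PB}$ that have compact feasible regions for dependent problems and are never more conservative than $\mathcal{IPB}(\epsilon)$ for independent ones. They converge under the Slater condition. For the followers of item 1 and every $g$ that is Lipschitz in $y$, they converge without it if $\theta(t)=O(t^N)$, and this requirement is sharp. A single flat function $\theta$ covers all data that are subanalytic in $y$.
3. We show that on a $\sigma$-compact class of independent data, either one choice of $\theta$ always gives convergence or no Borel measurable approximation does.
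4. We give a discretization algorithm whose accumulation points are feasible for $\mathcal{PB}$, provided that at least one of our restrictions is feasible.

Section 2 proves the error bound. Section 3 develops the approximations and contains the main result, Theorem 3.3. The algorithm follows in section 4, and section 5 concludes.

## 2. Problem analysis.

The following assumptions are in force throughout.

(A1) The sets $X$ and $Y$ are nonempty and compact.

(A2) The functions $f,g,h,c_1,\dots,c_q$ are continuous.

We assume neither convexity nor a constraint qualification, and $X$ and $Y$ may contain integrality restrictions.

We first define a measure of how far $y$ is from solving the follower's problem. Let $H=\max_{X\times Y}h$ and

$$
W=\{(x,h(x,z)):x\in X,\ z\in Y(x)\}\ \cup\ (X\times\{H\}).
$$

This set is compact. The number $h^*(x)=\min\{w:(x,w)\in W\}$ is the follower's optimal value if $Y(x)\neq\emptyset$, and it equals $H$ otherwise. We set

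$$
r(x,w,y)=\max\{0,\ h(x,y)-w,\ c_1(x,y),\dots,c_q(x,y)\},\qquad \rho(x,y)=r(x,h^*(x),y).
$$

The function $r$ is continuous and nonincreasing in $w$. For each $x$, the *residual* $\rho(x,\cdot)$ is continuous and nonnegative on $Y$, and its zero set is $\mathcal Y(x)$.

For the rest of this section, $Y$ is semialgebraic. We write

$$
N=2\lfloor n/2\rfloor+2
$$

for the smallest even integer that exceeds $n$.

### 2.1. Degenerate minimizers of polynomial data.

We use three standard groups of facts about semialgebraic sets. They follow from quantifier elimination and smooth cell decomposition [7, Chapters 2–4 and 7].

(S1) A set defined from semialgebraic sets by a first-order formula is semialgebraic.

(S2) A semialgebraic set $I\subseteq\mathbb R$ is a finite union of points and intervals. A semialgebraic function on $I$ has one-sided limits in $[-\infty,\infty]$. For each $k$ there is a finite set $E$ such that $I\setminus E$ is open and the function is $C^k$ there, with semialgebraic derivatives.

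(S3) The dimension of a semialgebraic set equals its Hausdorff dimension. It is preserved by closure and by semialgebraic bijections, and semialgebraic maps do not increase it. If all fibers of a semialgebraic map $A\to\mathbb R^l$ have dimension at most $d$, then $\dim A\le l+d$.

Let $\mathcal P$ be the vector space of tuples $P=(P_0,\dots,P_q)$ of polynomials on $\mathbb R^m$ of degree at most $N+2$. We write $\psi_P=\max_{0\le j\le q}P_j$, as well as $\mathrm e=(1,\dots,1)$ and $\mathrm e_0=(1,0,\dots,0)$. Norms on $\mathbb R^m$ are Euclidean.

Let $B$ be the set of pairs $(y,P)\in Y\times\mathcal P$ such that

(B1) $\psi_P(y)=0$, and $\psi_P(z)>0$ for all $z\in Y\setminus\{y\}$ near $y$;

(B2) some sequence $z^k\to y$ in $Y\setminus\{y\}$ satisfies $\psi_P(z^k)=o(\|z^k-y\|^N)$.

Both conditions are first-order, so $B$ is semialgebraic. We bound its dimension by minimizing over all coordinates but one, which avoids any classification of singularities.

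**Lemma 2.1.** *We have $\dim B\le\dim\mathcal P-N-1$.*

*Proof.* Fix an index $i\in\{1,\dots,m\}$ and a closed box $R$ with rational vertices. Let $I$ be the projection of $Y\cap R$ onto the $i$th coordinate, and define

$$
\mu_P(t)=\min\{\psi_P(z):z\in Y\cap R,\ z_i=t\}\qquad\text{for }t\in I.
$$

Let $B_{R,i}$ be the semialgebraic set of pairs $(y,P)$ with two properties:

- $y$ is the unique minimizer of $\psi_P$ over $Y\cap R$, and $\psi_P(y)=0$;
- some sequence $t_k\to y_i$ in $I\setminus\{y_i\}$ satisfies $\mu_P(t_k)=o(|t_k-y_i|^N)$.

These countably many sets cover $B$. Indeed, let $(y,P)\in B$. By (B1), the first property holds for a small box $R$ that contains $y$ in its interior. Along a subsequence of the sequence in (B2), a fixed coordinate $i$ of $z^k-y$ has the largest absolute value. Then $t_k=z^k_i$ has the second property, because $0\le\mu_P(t_k)\le\psi_P(z^k)$ for large $k$. Hausdorff dimension is stable under countable unions, so it suffices to bound $\dim B_{R,i}$.

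In a pair $(y,P)\in B_{R,i}$, the point $y$ is determined by $P$. Hence $B_{R,i}$ has the same dimension as its projection $\Sigma\subseteq\mathcal P$. Consider the subspace

$$
U=\{z\mapsto u(z_i)\,\mathrm e\ :\ u\text{ is a univariate polynomial of degree at most }N+1\},
$$

which has dimension $N+2$. We claim that every coset $P+U$ meets $\Sigma$ in a set of dimension at most one.

Fix $P\in\mathcal P$. Adding $u(z_i)$ to all components of $P$ gives

$$
\mu_{P+u\mathrm e}=\mu_P+u.
$$

By (S2), there is a finite set $E$ such that $I\setminus E$ is open and $\mu_P$ is $C^{N+1}$ there. Note that $E$ does not depend on $u$. Suppose that $(y,P+u\mathrm e)\in B_{R,i}$, and put $\xi=y_i$. Then $\mu_P+u$ is nonnegative on $I$, vanishes at $\xi$, and is $o(|t-\xi|^N)$ along a sequence. We distinguish two cases.

*Case 1: $\xi\notin E$.* By Taylor's theorem, the derivatives of $\mu_P+u$ of orders $0,\dots,N$ vanish at $\xi$. The derivative of order $N+1$ vanishes as well, since $N+1$ is odd and the function is nonnegative on both sides of $\xi$. Thus $-u$ is the Taylor polynomial of degree $N+1$ of $\mu_P$ at $\xi$. As $\xi$ ranges over $I\setminus E$, these polynomials form a semialgebraic set of dimension at most one.

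*Case 2: $\xi\in E$.* Infinitely many terms of the sequence lie on one side of $\xi$. By (S2), the set $I$ contains an interval adjacent to $\xi$ on that side, and $(\mu_P+u)(t)/|t-\xi|^N\to0$ as $t\to\xi$ within this interval. If $u$ and $u'$ have this property for the same point and the same side, then $u-u'=o(|t-\xi|^N)$. So $u-u'$ is a multiple of $(t-\xi)^{N+1}$. The polynomials that arise in this case therefore lie on at most $2|E|$ lines.

This proves the claim. Applying (S3) to the quotient map $\Sigma\to\mathcal P/U$, we obtain $\dim\Sigma\le\dim\mathcal P-(N+2)+1$. $\square$

### 2.2. An error bound for generic followers.

Fix a compact box $\Omega\supseteq X\times Y$ with nonempty interior. A *smooth follower* is an element $\varphi=(h,c_1,\dots,c_q)$ of the Banach space $\mathcal S=C^{N+3}(\Omega;\mathbb R^{1+q})$. We regard the elements of $\mathcal P$ as members of $\mathcal S$ that do not depend on $x$.

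**Theorem 2.2 (generic error bound).** *Let $Y$ be semialgebraic. There is an open set $\mathcal G\subseteq\mathcal S$ with the following properties.*

1. *For every $\varphi\in\mathcal S$, we have $\varphi+p\in\mathcal G$ for Lebesgue-almost all $p\in\mathcal P$. In particular, $\mathcal G$ is dense.*
2. *For every follower in $\mathcal G$ and every $x\in X$, the set $\mathcal Y(x)$ is finite, and there is $\kappa(x)>0$ such that*
$$
\rho(x,y)\ \ge\ \kappa(x)\,\min\{1,\operatorname{dist}(y,\mathcal Y(x))\}^N\qquad\forall y\in Y. \tag{2.1}
$$

*Here the distance to the empty set is $+\infty$.*

*Proof.* Let $T_{x,y}\varphi\in\mathcal P$ be the Taylor polynomial of degree $N+2$ of $\varphi(x,\cdot)$ at $y$. Define

$$
P^\varphi_{x,y}=T_{x,y}\varphi-h(x,y)\,\mathrm e_0+\|\cdot-y\|^{N+2}\,\mathrm e.
$$

This tuple belongs to $\mathcal P$ because $N$ is even. We set

$$
\mathcal G=\{\varphi\in\mathcal S:\ (y,P^\varphi_{x,y})\notin\operatorname{cl}B\ \text{ for all }(x,y)\in X\times Y\}.
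$$

The map $(\varphi,x,y)\mapsto P^\varphi_{x,y}$ is continuous and $X\times Y$ is compact, so $\mathcal G$ is open.

1. For $p\in\mathcal P$ we have $T_{x,y}(\varphi+p)=T_{x,y}\varphi+p$. Hence, if $\varphi+p\notin\mathcal G$, then
$$
p=P-T_{x,y}\varphi+w\,\mathrm e_0-\|\cdot-y\|^{N+2}\,\mathrm e
$$
for some $x\in X$, $w\in\mathbb R$, and $(y,P)\in\operatorname{cl}B$. The right-hand side is locally Lipschitz in $(x,w,y,P)$ since $\varphi$ is $C^{N+3}$. Its domain lies in $\mathbb R^{n+1}\times\operatorname{cl}B$. By Lemma 2.1 and (S3), the dimension of this set is at most
$$
(n+1)+(\dim\mathcal P-N-1)\le\dim\mathcal P-1.
$$
Locally Lipschitz maps do not increase Hausdorff dimension, so the exceptional $p$ form a null set.

2. Let $\varphi\in\mathcal G$ and $x\in X$. If $\mathcal Y(x)$ is empty, then $\rho(x,\cdot)$ has a positive minimum over $Y$, and (2.1) follows.

   Otherwise, take $y\in\mathcal Y(x)$. Every $z\in Y$ either violates a constraint $c_i$ or satisfies $h(x,z)\ge h(x,y)$. The term $0$ in the definition of the residual is therefore redundant:
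$$
\rho(x,z)=\max\{h(x,z)-h(x,y),\ c_1(x,z),\dots,c_q(x,z)\}.
$$
For $P=P^\varphi_{x,y}$, Taylor's theorem now gives
$$
\psi_P(z)=\rho(x,z)+(1+o(1))\,\|z-y\|^{N+2}\qquad\text{as }z\to y\text{ in }Y. \tag{2.2}
$$
Thus $(y,P)$ satisfies (B1). Since $(y,P)\notin B$, it violates (B2). By (2.2), there is then $\kappa_y>0$ such that $\rho(x,z)\ge\kappa_y\|z-y\|^N$ on an open neighborhood of $y$ in $Y$.

   Every point of the compact set $\mathcal Y(x)$ is thus isolated, so the set is finite. Outside the finitely many neighborhoods just found, $\rho(x,\cdot)$ is bounded away from zero. This proves (2.1). $\square$

*Remark 2.3.* The set $Y$ is not perturbed, and it may have corners, cusps, or integer components. The proof uses $n$ only as the dimension of a semialgebraic set containing $X$, so integer components of $x$ need not be counted. The constant $\kappa(x)$ is not uniform in $x$ in general.

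We now show that growth of order exactly $N$ cannot be perturbed away. The construction is the standard unfolding of $t^N$ from singularity theory.

**Proposition 2.4 (persistent degeneracy).** *Let $n,m\ge1$, $q\ge0$, $X=[-1,1]^n$, $Y=[-1,1]^m$, and $\Omega=X\times Y$. There is a nonempty open set $\mathcal O\subseteq\mathcal S$ such that for every follower in $\mathcal O$ there are $x^0\in X$ and $t_0\in(-1,1)$ with*

$$
\tfrac12(t-t_0)^N\ \le\ \min\{\rho(x^0,y):y\in Y,\ y_1=t\}\ \le\ 2(t-t_0)^N\qquad\forall t\in[-1,1]. \tag{2.3}
$$

*Proof.* Since $N-2\le n$, we can define

$$
h_0(x,y)=y_1^N+\sum_{j=1}^{N-2}x_jy_1^j+\sum_{i=2}^my_i^2.
$$

Let $\mathcal O$ be a small ball around $(h_0,-1,\dots,-1)$. For followers in $\mathcal O$, all $c_i$ are negative, so $\rho=h-h^*$. Put $\mu(x,t)=\min\{h(x,y):y\in Y,\ y_1=t\}$.

For $m\ge2$, the function $h$ is strongly convex in $(y_2,\dots,y_m)$, and its minimizer in these variables is interior. By the implicit function theorem, this minimizer is a $C^{N+2}$ function of $(x,t)$ that tends to zero in $C^{N+2}$ as $h\to h_0$. For every $m\ge1$, shrinking $\mathcal O$ therefore makes $\mu$ arbitrarily close in $C^{N+2}$ to

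$$
\mu_0(x,t)=t^N+\sum_{j=1}^{N-2}x_jt^j.
$$

Consider the equations $\partial_t^j\mu(x,t)=0$, $j=1,\dots,N-1$, in the unknowns $(x_1,\dots,x_{N-2},t)$, with any remaining component of $x$ set to zero. For $\mu_0$, the origin is a solution, and the Jacobian there is diagonal with entries $1!,\dots,(N-2)!,N!$. A nondegenerate zero persists under small $C^1$ perturbations, so the equations for $\mu$ have a solution $(x^0,t_0)$ near the origin.

We may also assume that $\partial_t^N\mu/N!\in[\frac12,2]$ everywhere. Taylor's formula then places $\mu(x^0,t)-\mu(x^0,t_0)$ between $\frac12(t-t_0)^N$ and $2(t-t_0)^N$. In particular $h^*(x^0)=\mu(x^0,t_0)$, and (2.3) follows. $\square$

## 3. Convergent $\epsilon$-approximations.

We return to general compact sets $Y$. A *gauge* is a continuous nondecreasing function $\theta:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$. We write $\theta=O(\theta')$ if $\theta\le C\theta'$ for some constant $C$. This relation depends only on the behavior near zero. Our main examples are given for $t>0$ by

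$$
\theta_N(t)=\min\{1,t\}^N\qquad\text{and}\qquad\theta_\infty(t)=e^{-1/t}.
$$

For a gauge $\theta$ and $\epsilon>0$, we consider the problem

$$
(\mathcal{PB}_\theta(\epsilon))\qquad
\begin{array}{ll}
\underset{x\in X}{\text{minimize}} & f(x)\\
\text{subject to} & \epsilon\,\theta(g(x,y))\le\rho(x,y)\quad\forall y\in Y.
\end{array}
$$

We denote its feasible region by $F_\theta(\epsilon)$ and its value by $v_\theta(\epsilon)$. We also set $F_\theta=\bigcup_{\epsilon>0}F_\theta(\epsilon)$.

**Proposition 3.1 (basic properties).** *The following statements hold for every gauge $\theta$.*

1. *The set $F_\theta(\epsilon)$ is a compact subset of $F$. In particular, $\mathcal{PB}_\theta(\epsilon)$ has an optimal solution whenever it is feasible.*
2. *As $\epsilon\searrow0$, the value $v_\theta(\epsilon)$ decreases to $\inf_{F_\theta}f$.*
3. *If the problem is independent, then $F_\theta(\epsilon)$ contains the feasible region of $\mathcal{IPB}(\epsilon)$.*

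*Proof.* Since $r$ is nonincreasing in $w$, the set $F_\theta(\epsilon)$ is the projection of the compact set

$$
\{(x,w)\in W:\ \epsilon\,\theta(g(x,y))\le r(x,w,y)\ \ \forall y\in Y\}.
$$

If $x\in F_\theta(\epsilon)$ and $y\in\mathcal Y(x)$, then $\rho(x,y)=0$, which forces $g(x,y)\le0$. This proves the first statement. The second holds because the sets $F_\theta(\epsilon)$ increase to $F_\theta$. The third follows from (1.1), since a gauge is bounded by the indicator function of $(0,\infty)$. $\square$

To construct gauges for general data, we use a classical diagonal argument.

**Lemma 3.2.** *Let $u_j:(0,\infty)\to(0,1]$, $j\ge1$, be nondecreasing functions. There are a gauge $\theta$ and constants $C_j$ such that $\theta\le C_ju_j$ on $(0,\infty)$ for all $j$.*

*Proof.* The function $u(t)=\min\{u_j(t):j\le1/t\}$ is positive and nondecreasing on $(0,1]$. Define a gauge by $\theta(t)=\int_0^{\min\{t,1\}}u(s)\,ds$ for $t>0$. For $t\le1/j$ we have $\theta(t)\le u(t)\le u_j(t)$. For $t>1/j$ we have $\theta(t)\le1\le u_j(t)/u_j(1/j)$. So we can take $C_j=1/u_j(1/j)$. $\square$

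We can now state the main result. None of its cases requires independence.

**Theorem 3.3 (convergence of $\epsilon$-approximations).** *Assume that (A1) and (A2) hold and that $\mathcal{PB}$ is feasible. Then*

$$
\lim_{\epsilon\searrow0}v_\theta(\epsilon)=v
$$

*in each of the following cases.*

1. *(Generic smooth followers.) The set $Y$ is semialgebraic, the follower belongs to the open and dense set $\mathcal G$ of Theorem 2.2, each function $g(x,\cdot)$ is Lipschitz, and $\theta=O(\theta_N)$ with $N=2\lfloor n/2\rfloor+2$.*
2. *(Data subanalytic in $y$.) For each $x\in X$, the graphs of $g(x,\cdot)$, $h(x,\cdot)$, and all $c_i(x,\cdot)$ over $Y$ are subanalytic, and $\theta=O(\theta_\infty)$.*
3. *(Slater condition.) Some optimal solution of $\mathrm{cl}(\mathcal{PB})$ is a limit of Slater points, and $\theta$ is any gauge.*
4. *(Arbitrary data.) We have $\theta=O(\bar\theta)$ for a suitable gauge $\bar\theta$, which depends on the instance but not on $f$.*

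*In all four cases, $\mathcal{PB}_\theta(\epsilon)$ has optimal solutions for small $\epsilon$. They are feasible in $\mathcal{PB}$, and their accumulation points as $\epsilon\searrow0$ solve $\mathrm{cl}(\mathcal{PB})$.*

*In cases 1 and 2 we moreover have $F_\theta=F$. If $\mathcal{PB}$ attains its optimum in one of these two cases, then for all sufficiently small $\epsilon$ every optimal solution of $\mathcal{PB}_\theta(\epsilon)$ solves $\mathcal{PB}$.*

*Remark 3.4.* Case 3 is the counterpart of [25, Theorem 3.5] for dependent problems. In case 1, the set $\mathcal G$ does not depend on $f$ or $g$. The leader's constraint may thus be arbitrarily degenerate, and it may be an equation written as $g=|\tilde g|$. Case 2 requires only continuity in $x$. It also admits lower-level equations that depend on $x$, which are nongeneric when written as pairs of inequalities.

*Proof of Theorem 3.3.* By Proposition 3.1, it suffices for the limit to show that $\inf_{F_\theta}f=v$.

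1. Let $x\in F$, and let $L\ge1$ be a Lipschitz constant of $g(x,\cdot)$. Since $g(x,\cdot)\le0$ on $\mathcal Y(x)$, we have $g(x,y)\le L\operatorname{dist}(y,\mathcal Y(x))$ for all $y\in Y$. By (2.1),
$$
\theta_N(g(x,y))\le L^N\min\{1,\operatorname{dist}(y,\mathcal Y(x))\}^N\le\frac{L^N}{\kappa(x)}\,\rho(x,y).
$$
This also holds if $\mathcal Y(x)$ is empty. Hence $x\in F_\theta$, and so $F_\theta=F$.

2. We use the Łojasiewicz inequality [3, Theorem 6.4]. It states that if two functions $a,b$ on a common domain have compact subanalytic graphs and $a^{-1}(0)\subseteq b^{-1}(0)$, then $|a|\ge\kappa|b|^\nu$ for some $\kappa,\nu>0$. For $x\in F$, it applies to $a=\rho(x,\cdot)$ and $b=\max\{0,g(x,\cdot)\}$. Since $e^{-1/t}/t^\nu$ is bounded on $(0,\infty)$, we obtain $x\in F_\theta$. Again $F_\theta=F$.

3. Let $x$ be a Slater point. The compact set $\{y\in Y:g(x,y)\ge0\}$ does not meet $\mathcal Y(x)$, so $\rho(x,\cdot)\ge\epsilon$ on this set for some $\epsilon>0$. Then $x\in F_\theta(\epsilon)$. Thus $F_\theta$ contains all Slater points, and the continuity of $f$ gives $\inf_{F_\theta}f=v$.

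4. Let $(x^j)_{j\ge1}$ be a dense sequence in $F$, and put
$$
u_j(t)=\min\big(\{1\}\cup\{\rho(x^j,y):y\in Y,\ g(x^j,y)\ge t\}\big)\qquad\text{for }t>0.
$$
These functions are nondecreasing. They are positive because $x^j$ is feasible and $Y$ is compact. Lemma 3.2 gives a gauge $\bar\theta$ with $\bar\theta(g(x^j,y))\le C_j\rho(x^j,y)$ for all $j$ and $y$. If $\theta=O(\bar\theta)$, then $F_\theta$ contains all $x^j$, so it is dense in $F$.

In each case $v_\theta(\epsilon)$ is finite for small $\epsilon$. Optimal solutions then exist and lie in $F$ by Proposition 3.1. Their accumulation points lie in $\operatorname{cl}F$ and have objective value $v$. Finally, if $F_\theta=F$ and $x^*$ solves $\mathcal{PB}$, then $x^*\in F_\theta(\epsilon)$ for all small $\epsilon$, and hence $v_\theta(\epsilon)=v$. $\square$

Case 1 fails for every gauge that it does not already cover, even if $\mathcal G$ is replaced with another dense set.

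**Theorem 3.5 (optimality of the exponent).** *In the setting of Proposition 2.4, every dense set of smooth followers contains a member with the following property. For some Lipschitz function $g$, problem $\mathcal{PB}$ has an optimal solution, but $\mathcal{PB}_\theta(\epsilon)$ is infeasible for all $\epsilon>0$ unless $\theta=O(\theta_N)$.*

*Proof.* Take a member of the dense set that lies in $\mathcal O$, and let

$$
g(x,y)=\max\{y_1-t_0,\ \|x-x^0\|^2\}.
$$

The lower bound in (2.3) shows that $y_1=t_0$ on $\mathcal Y(x^0)$. As $\mathcal Y(x)$ is never empty, we get $F=\{x^0\}$. If $x^0\in F_\theta(\epsilon)$, then the upper bound in (2.3) yields $\epsilon\,\theta(s)\le2s^N$ for $0<s\le1-t_0$. This means that $\theta=O(\theta_N)$. $\square$

*Example 3.6.* Consider [25, Example 3.8] with $X=[-3,3]$. There $Y=[0,1]$, $f=x$, $h=y$, and $g=\max\{y-x-2,\,4-x^2\}$. The optimal solution is $x=-2$, whereas $\mathcal{IPB}(\epsilon)$ returns $x=2$ for every $\epsilon$. With the gauge $\theta_2$, our constraint at $x=-2$ reads $\epsilon y^2\le y$ for $y\in[0,1]$. The approximation is therefore exact for all $\epsilon\le1$.

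One may ask whether an entirely different scheme could avoid both the exceptional followers of case 1 and the instance-dependent gauge of case 4. We answer this for independent problems.

Fix $Y$. We call a pair $(a,b)\in C(Y)^2$ *safe* if $a\le0$ on $\arg\min b$. For a class $\mathcal C\subseteq C(Y)^2$, a *$\mathcal C$-instance* is an independent instance with $(g(x,\cdot),h(x,\cdot))\in\mathcal C$ for all $x\in X$. The class is *$\sigma$-compact* if it is a countable union of sets that are compact in the supremum norm.

**Theorem 3.7 (completeness of gauges).** *For a $\sigma$-compact class $\mathcal C$, the following are equivalent.*

(a) *There is a gauge $\theta$ such that each safe pair $(a,b)\in\mathcal C$ satisfies $\epsilon\,\theta\circ a\le b-\min b$ for some $\epsilon>0$.*

(b) *There is a gauge $\theta$ such that $v_\theta(\epsilon)\to v$ for every $\mathcal C$-instance.*

(c) *For every $\mathcal C$-instance, the map $K\mapsto\inf_{F\cap K}f$ is Borel measurable on the nonempty compact subsets $K$ of $X$, equipped with the Hausdorff metric.*

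Pointwise limits preserve Borel measurability. Hence, if (b) fails, then no sequence of approximate values that depend Borel measurably on the leader's decision set converges to $v$ on all $\mathcal C$-instances. Iterated limits do not help either.

*Proof.* Statement (a) gives $F_\theta=F$, and hence (b). If (b) holds, we apply it with $K$ in place of $X$. The map in (c) is then the pointwise limit of the lower semicontinuous maps $K\mapsto\min\{f(x):x\in F_\theta(1/j)\cap K\}$, so it is Borel.

To show that (c) implies (a), we use two theorems of Hurewicz.

- If a Borel subset $A$ of a compact metric space is not $\sigma$-compact, then the space contains a Cantor set $\Delta$ such that $\Delta\setminus A$ is countable and dense in $\Delta$ [13, Theorem 21.18].
- If $Q$ is a countable dense subset of a Cantor set, then the compact subsets of $Q$ do not form a Borel family [13, section 27.B].

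Write $\mathcal C=\bigcup_l\mathcal C_l$ with $\mathcal C_l$ compact, and let $A$ be the set of safe pairs. The set $A$ is Borel, since it is the intersection over $j\ge1$ of the open sets of pairs for which $b>\min b$ on $\{a\ge1/j\}$.

Suppose that some $A\cap\mathcal C_l$ is not $\sigma$-compact, and take $\Delta\subseteq\mathcal C_l$ from the first theorem. A homeomorphism $x\mapsto(g(x,\cdot),h(x,\cdot))$ from the middle-thirds Cantor set $X$ onto $\Delta$ defines a $\mathcal C$-instance with $f=0$. Its set $Q$ of infeasible decisions is countable and dense in $X$. We have $\inf_{F\cap K}f=+\infty$ exactly when $K\subseteq Q$. By the second theorem, this contradicts (c).

Hence $A\cap\mathcal C=\bigcup_jA_j$ for compact sets $A_j$. By compactness, the nondecreasing functions

$$
u_j(t)=\min\big(\{1\}\cup\{b(y)-\min b:\ (a,b)\in A_j,\ y\in Y,\ a(y)\ge t\}\big)
$$

are positive for $t>0$. The gauge from Lemma 3.2 satisfies (a). $\square$

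*Example 3.8.* The three statements can fail for smooth convex followers with a single variable. Let $Y=[0,1]$. Let $\beta(t)=te^{-1/t}$ for $t>0$ and $\beta(t)=0$ otherwise, which is a convex $C^\infty$ function. The pairs

$$
a(y)=y,\qquad b(y)=\sum_{j\ge2}\alpha_j\,\beta(y-1/j),\qquad0\le\alpha_j\le2^{-j},
$$

form a compact class. Given a gauge $\theta$, choose $\alpha_j=2^{-j}\theta(1/j)$. Then $b$ vanishes only at $0$, so the pair is safe. However, $b(1/j)\le2^{-j}\theta(1/j)$ for all $j$, so (a) fails. In particular, no gauge works for all smooth followers.

Several ingredients of $\mathcal{PB}_\theta(\epsilon)$ have predecessors. Molodtsov [20] perturbs the follower's objective by a small multiple of the leader's. Zeng [26] replaces $h^*(x)$ with the value of a feasible answer chosen by the leader. Penalties for the index set of a generalized semi-infinite program appear in [22], and restrictions that converge under a Slater condition appear in [19]. Exact penalties based on the Łojasiewicz inequality, as in case 2, go back at least to [18]. The passage from Lemma 2.1 to Theorem 2.2 follows Thom's transversality method [9]. The main new points are the dimension bound of Lemma 2.1, the resulting sharp gauge for convergence without Slater points, and Theorem 3.7.

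## 4. Iterative solution procedure.

The algorithm of [25] is based on a reformulation of $\mathcal{IPB}(\epsilon)$ with one multiplier for each $y\in Y$. A single scalar suffices here. For fixed $\epsilon>0$, consider the semi-infinite program

$$
\begin{array}{ll}
\underset{x,w,\lambda}{\text{minimize}} & f(x)+\lambda-1\\
\text{subject to} & \Psi(x,w,\lambda;y):=\epsilon\,\theta(g(x,y))-\lambda\,r(x,w,y)\le0\quad\forall y\in Y\\
& (x,w)\in W,\ \ \lambda\ge1.
\end{array} \tag{4.1}
$$

Its index set $Y$ is fixed. Membership in $W$ can be expressed with one copy $z$ of the follower's variables and one binary variable. Setting $\lambda=1$ recovers $\mathcal{PB}_\theta(\epsilon)$, and larger values of $\lambda$ reduce the tolerance at a price.

**Proposition 4.1 (semi-infinite reformulation).** *The feasible region of (4.1) projects onto $F_\theta$. In cases 1 and 2 of Theorem 3.3, minimizing $f(x)$ over this region is therefore equivalent to $\mathcal{PB}$.*

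*Proof.* For fixed $\lambda$, the proof of Proposition 3.1 shows that the projection is $F_\theta(\epsilon/\lambda)$. The union of these sets over $\lambda\ge1$ is $F_\theta$. $\square$

We solve (4.1) with the exchange method of Blankenship and Falk [4]. All subproblems are solved globally.

**Algorithm 1.**

1. *Initialization.* Set $S_0=\emptyset$ and $k=0$.
2. *Master problem.* Find an optimal solution $\zeta_k=(x_k,w_k,\lambda_k)$ of (4.1), with the semi-infinite constraint imposed only for $y\in S_k$.
3. *Subproblem.* Find a maximizer $y_k$ of $\Psi(\zeta_k;\cdot)$ over $Y$, and let $\tau_k=\Psi(\zeta_k;y_k)$.
4. *Termination.* If $\tau_k\le0$, return $x_k$. Otherwise set $S_{k+1}=S_k\cup\{y_k\}$, increase $k$ by one, and repeat from step 2.

**Theorem 4.2.** *Assume that (A1) and (A2) hold and that $F_\theta\ne\emptyset$, as is true in every case of Theorem 3.3. Let $\epsilon>0$ be arbitrary.*

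1. *All master problems have optimal solutions. Let $\bar x$ be the returned point or, if the algorithm does not stop, any accumulation point of $(x_k)$. Then $\bar x$ is feasible in $\mathcal{PB}$, and $v\le f(\bar x)\le v_\theta(\epsilon)$.*
2. *In cases 1 and 2 of Theorem 3.3, if $\mathcal{PB}$ attains its optimum and $\epsilon$ is sufficiently small, then $\bar x$ is a global solution of $\mathcal{PB}$.*
3. *Let $\theta=\theta_N$, and let $g$, $h$, and all $c_i$ be Lipschitz on $X\times Y$. There is a constant $C$, depending on the instance and on $\epsilon$, such that for every $\delta\in(0,1)$ at most $C\delta^{-N\min\{m,\,n+2\}}$ iterates satisfy $g(x_k,y)>\delta$ for some $y\in\mathcal Y(x_k)$.*

*Proof.* By Proposition 4.1, problem (4.1) has a feasible point $(\hat x,\hat w,\hat\lambda)$, and this point is feasible in every master problem. Any point with an objective value at least as good satisfies $\lambda\le\Lambda:=\hat\lambda+f(\hat x)-\min_Xf$. The master problems therefore have optimal solutions, all of which lie in the compact set $Z=W\times[1,\Lambda]\subseteq\mathbb R^{n+2}$. Comparison with the points of (4.1) that have $\lambda=1$ gives

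$$
f(x_k)\le f(x_k)+\lambda_k-1\le v_\theta(\epsilon).
$$

For $j<k$ we have $\Psi(\zeta_k;y_j)\le0$, and hence

$$
\tau_k\le\Psi(\zeta_k;y_k)-\Psi(\zeta_k;y_j),\qquad\tau_j\le\Psi(\zeta_j;y_j)-\Psi(\zeta_k;y_j). \tag{4.2}
$$

Fix $\eta>0$. The function $\Psi$ is uniformly continuous on $Z\times Y$. By (4.2), the points $y_k$ with $\tau_k>\eta$ are separated from each other by a fixed positive distance, so there are only finitely many of them. If the algorithm does not stop, it follows that $\tau_k\to0$, and every accumulation point of $(\zeta_k)$ is feasible in (4.1). If it stops, the last iterate is feasible in (4.1). In both cases $\bar x\in F_\theta\subseteq F$. This proves the first statement, and the second follows from Theorem 3.3.

Under the assumptions of the third statement, $\Psi$ has a Lipschitz constant $L>0$ on $Z\times Y$. Suppose that $g(x_k,y)>\delta$ for some $y\in\mathcal Y(x_k)$. Since $w_k\ge h^*(x_k)$, we have $r(x_k,w_k,y)=0$, and so $\tau_k>\epsilon\delta^N$. By (4.2), the points $y_k$ belonging to such iterations are at mutual distance at least $\epsilon\delta^N/L$, and so are the points $\zeta_k$. They lie in bounded subsets of $\mathbb R^m$ and $\mathbb R^{n+2}$, respectively. A volume comparison in each space gives the bound. $\square$

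## 5. Conclusions.

A tolerance that shrinks with the violation of the leader's constraint extends the approximation scheme of [25] to dependent problems. For generic smooth followers on a semialgebraic set and leader constraints that are Lipschitz in $y$, it also makes the Slater condition unnecessary. The required exponent is exactly $2\lfloor n/2\rfloor+2$, whatever the size of the follower's problem. Some restriction on the data is unavoidable, since no Borel measurable scheme converges on all continuous instances.

Our results give no rate of convergence when the optimum is not attained, and no computable value of $\epsilon$ below which the approximation is exact. We have not determined the generic exponent for lower-level equations that depend on the leader, and we have not tested Algorithm 1 numerically.
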